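\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Med}{\mathit{MedClip}}
\newcommand{\Bi}{\mathit{BiClip}}

\title{Minimax Rates for Distributed Optimization\\ under Additive Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Zaheer and Li introduced TailOPT, a framework for distributed non-convex optimization with local updates. In their model, the gradients of each node are perturbed by noise from a fixed distribution with a finite $\alpha$-moment, $1<\alpha<2$. They bound the squared gradient norm after $T$ rounds by $\mathcal O(T^{-(\alpha-1)/(2\alpha)})$. The best rate known for any method is $T^{-2(\alpha-1)/(3\alpha-2)}$, which is optimal if the noise distribution may change with the iterate. We show that it is not optimal in the TailOPT model, where the minimax rate is
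\[
T^{-\min\{1/2,\;2(\alpha-1)/\alpha\}}.
\]
Thus heavy tails, however skewed, cost only a constant factor once $\alpha\ge4/3$. Our method clips each stochastic gradient coordinate-wise between two others, and removes the resulting bias with a single vector computed before training. It does not use $\alpha$. The rate holds with averaging, $\Bi$, Adagrad, RMSProp or Adam as the outer optimizer. We prove a matching lower bound for all randomized algorithms, tight in the numbers of nodes, rounds and local steps. Its main part shows that $\Omega(\epsilon^{-4})$ stochastic gradients are needed to find an $\epsilon$-stationary point even when the noise is additive, isotropic and Gaussian.
\end{abstract}

\section{Introduction}

Large models are commonly trained on many compute nodes, each of which takes several local steps between synchronizations \citep{mcmahan,diloco}. An inner optimizer runs on the nodes, and an outer optimizer treats their averaged displacement as a pseudogradient \citep{reddi}. For attention models, the stochastic gradients that drive this procedure appear to be heavy-tailed \citep{zhang}. It is therefore natural to assume only that the noise has a finite moment of some order $\alpha>1$.

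\citet{lee} proposed TailOPT for this setting. They model the stochastic objective of node $i$ as $F_i(x)+\langle\xi,x\rangle$, where $\xi$ is drawn from a noise distribution $\mathcal D_i$ belonging to the node. Their two main theorems bound the expected squared gradient norm by $T^{-(\alpha-1)/(2\alpha)}$ for an RMSProp outer optimizer, and by essentially $T^{-(\alpha-1)/(4\alpha-2)}$ for their method $Bi^2Clip$. Both proofs assume bounded gradients. Convergence with Adam as the outer optimizer is left open. Other work reaches the exponent $2(\alpha-1)/(3\alpha-2)$, by now also in distributed settings and with linear speedup \citep{wang,acs}. This exponent matches a lower bound of \citet{zhang}.

That lower bound, however, uses noise whose distribution depends on the query point. When it does not, there is a way around the usual trade-off between the bias and the variance of clipping. If the clipping operator commutes with translations, then its bias is the same vector at every point. One can clip hard enough to make the variance finite, accept a large bias, and pay for estimating that bias \emph{once}, instead of once per step. The cost of heavy tails is then added to the cost of optimization, where previously the two were multiplied. We carry out this plan and show that it is optimal. Table~\ref{tab:rates} compares the rates.

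\begin{table}[t]
\centering
\caption{Exponent $\sigma$ in the rate $T^{-\sigma}$ for the squared gradient norm, under the noise model of \citet{lee}. Larger is better. Logarithms are ignored in the third row, and bounds on the unsquared norm have been squared.}
\label{tab:rates}
\small
\begin{tabular}{lccc}
\toprule
Method & $\sigma$ & $\alpha=6/5$ & $\alpha=3/2$\\
\midrule
$Bi^2Clip$ \citep{lee} & $(\alpha-1)/(4\alpha-2)$ & $1/14$ & $1/8$\\
RMSProp-$TailClip$ \citep{lee} & $(\alpha-1)/(2\alpha)$ & $1/12$ & $1/6$\\
\citet{wang}; \citet{acs} & $2(\alpha-1)/(3\alpha-2)$ & $1/4$ & $2/5$\\
This paper, upper and lower bound & $\min\{1/2,\,2(\alpha-1)/\alpha\}$ & $1/3$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
\begin{itemize}
\item We give a calibrated version of TailOPT that finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4}+\epsilon^{-\alpha/(\alpha-1)})$ stochastic gradients and $\mathcal O(\epsilon^{-2})$ rounds. This improves on $\epsilon^{-(3\alpha-2)/(\alpha-1)}$ by a power of $\epsilon$ for every $\alpha\in(1,2)$. The bound is dimension-free. It requires no symmetry or density of the noise and no bound on the gradients (Theorem~\ref{thm:main}).
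\item Under the bounded gradient condition of \citet{lee}, we obtain the same rate for every outer optimizer they analyze, including Adam (Theorem~\ref{thm:adaptive}).
\item We prove that each term of our bound is necessary, up to a universal constant (Theorem~\ref{thm:lower}). This calls for a new hard function, since additive noise cannot be aimed at the direction that the algorithm must discover next.
\end{itemize}

\section{Related Works}

\paragraph{Heavy-Tailed Gradient Noise.}
Under an $\alpha$-moment condition, the complexity $\epsilon^{-(3\alpha-2)/(\alpha-1)}$ is attained by clipping \citep{zhang,nguyen} and by normalization \citep{hubler,liuzhou}. It is optimal when the noise may depend on the iterate \citep{zhang,liuzhou}. \citet{fat} study clipping with local updates. \citet{wang} and \citet{acs} obtain the same complexity over networks, with linear speedup. Faster rates are known when one sample can be evaluated at two points \citep{lzz}. We do not allow this: as in TailOPT, every gradient carries fresh noise.

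\paragraph{Medians and Structured Noise.}
Sample medians can have finite variance when the samples do not \citep{bickel}. This has been used in stochastic optimization by \citet{puchkin} and \citet{schaipp}, and with medoids by \citet{vukovic}. For symmetric noise, the complexity $\epsilon^{-4}$ is known; see \citet{symm} and the references there. The difficulty lies in skewed noise, for which medians are biased.

The closest work is that of \citet{symm}, who symmetrize i.i.d.\ noise by subtracting a stochastic gradient taken at a reference point. Under a condition on the noise density, they obtain $\epsilon^{-4}$ if the \emph{exact} gradient at that point is supplied. Otherwise they obtain $\epsilon^{-(6\alpha-4)/(\alpha-1)}$. \citet{oblivious} also exploit the fact that the gradient distributions at different points are approximately translates of each other, in a model whose noise need not be centered. The idea of using this translation structure comes from these two papers. To our knowledge, no earlier result improves on $\epsilon^{-(3\alpha-2)/(\alpha-1)}$ for general additive noise using only fresh stochastic gradients.

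\paragraph{Lower Bounds.}
\citet{carmon} and \citet{arjevani} prove the bounds $\epsilon^{-2}$ and $\epsilon^{-4}$ using randomly rotated chain functions. The oracle of \citet{arjevani} hides the next link of the chain with noise that depends on the query, so it lies outside our model. Additive Gaussian oracles have been analyzed for convex problems \citep{raginsky}. We borrow the random rotation, but use a different function and a likelihood ratio argument. The other two terms of our lower bound rest on classical ideas: splitting a chain between nodes \citep{as15,lu}, and a two-point argument for mean estimation \citep{ny,devroye}.

\section{Problem Formulation}\label{sec:problem}

We minimize $F=\frac1N\sum_{i=1}^N F_i$ over $\R^d$, starting from a fixed point $x_1$. The weights are uniform, as in the algorithms of \citet{lee}. When node $i$ queries a point $x$, it receives
\begin{equation}\label{eq:oracle}
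\nabla F_i(x)+\xi,\qquad \xi\sim\mathcal D_i,
\end{equation}
where $\xi$ is independent of all other randomness. The distributions $\mathcal D_i$ are unknown and may differ between nodes. The coordinates of $\xi$ may be dependent. All norms are Euclidean.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_i$ is $L$-Lipschitz, and $F(x_1)-\inf F\le\Lambda$.
\end{assumption}
\begin{assumption}[Bounded $\alpha$-moment]\label{as:moment}
For some $\alpha\in(1,2]$ and every $i$, the noise $\xi\sim\mathcal D_i$ satisfies $\E\xi=0$ and $\E\|\xi\|^\alpha\le B^\alpha$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{as:het}
For all $x$, $\frac1N\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le G^2$.
\end{assumption}

The first two assumptions are those used in the proofs of \citet{lee}. Those proofs also assume that every $\nabla F_i$ is bounded on a set containing the iterates. Assumption~\ref{as:het}, which we use only at the outer iterates, is weaker. The constant $G$ will affect the inner learning rate but not the final rate.

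We write $T$ for the number of rounds and $z$ for the number of local steps. We take $L,\Lambda,B>0$ and set
\[
n=NzT,\qquad q=\frac{\alpha-1}{\alpha}\in(0,1/2].
\]
The letters $C$ and $c$ denote positive universal constants.

\section{Calibrated TailOPT: Paying for the Bias Once}

The operator $\Bi(\tilde u,\tilde d,\cdot)$ of \citet{lee} moves the absolute value of each nonzero coordinate to the nearest point of $[\tilde d,\tilde u]$ and keeps its sign. Since the thresholds are measured from the origin, the bias of this operator varies with the true gradient. We need thresholds that move with the gradient.

\paragraph{Clipping between Samples: $\Med$.}
Given three stochastic gradients $g,g',g''$ at one point, we clip the first from above and below by the other two:
\[
\Med(g,g',g'')_j:=\text{the point of }\big[\min\{g'_j,g''_j\},\,\max\{g'_j,g''_j\}\big]\text{ nearest to }g_j .
\]
This is simply the coordinate-wise median of the three vectors. Under \eqref{eq:oracle} it equals $\nabla F_i(x)+\Med(\xi,\xi',\xi'')$. The second summand has second moment at most $3B^2$ in every dimension (Lemma~\ref{lem:med}). Its mean $b_i$ can have norm of order $B$, but it does not depend on $x$.

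\paragraph{Calibration.}
The change made by clipping, $\Med(g,g',g'')-g$, does not involve the unknown gradient, and its mean is exactly $b_i$. We estimate $b=\frac1N\sum_ib_i$ from these differences by a median of three means, and correct every pseudogradient with the result (Algorithm~\ref{alg}). Only the coordinator stores the correction. A node holds three gradients while it takes a step, and keeps no optimizer state between steps. The algorithm makes $12n$ queries in all. Calibration adds one synchronization, in which each node sends three vectors.

\begin{algorithm}[t]
\caption{Calibrated TailOPT}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial point $x_1$, inner learning rate $\eta_\ell>0$, local steps $z$, rounds $T$
\FOR{$s=1,2,3$}
\STATE Each node draws $zT$ fresh triples $(g,g',g'')$ of stochastic gradients at $x_1$
\STATE $R_s\gets$ the average of $\Med(g,g',g'')-g$ over these $n$ triples
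\ENDFOR
\STATE $\hat b\gets\Med(R_1,R_2,R_3)$
\FOR{$t=1,\dots,T$}
\FOR{each node $i\in[N]$, starting from $x^t_{i,0}=x_t$, and $k=0,\dots,z-1$}
\STATE $h^t_{i,k}\gets\Med$ of three fresh stochastic gradients at $x^t_{i,k}$
\STATE $x^t_{i,k+1}\gets x^t_{i,k}-\eta_\ell h^t_{i,k}$
\ENDFOR
\STATE $\Delta_t\gets\frac1N\sum_i(x^t_{i,z}-x_t)+z\eta_\ell\hat b$
\STATE Obtain $x_{t+1}$ from $x_t$ and $\Delta_t$ with the outer optimizer
\ENDFOR
\STATE Output $\hat x$, drawn uniformly from $x_1,\dots,x_T$
\end{algorithmic}
\end{algorithm}

\paragraph{Outer Optimizers.}
Let $\eta>0$ be the outer learning rate. We consider the updates
\[
x_{t+1}-x_t=
\begin{cases}
\eta\Delta_t&\text{(SGD; plain averaging if $\eta=1$)},\\
\eta\,\Bi(\tilde u,\tilde d,\Delta_t)&\text{($\Bi$, with $0\le\tilde d\le\tilde u$ and $\tilde u>0$)},\\
\eta\,\tilde m_t/(\sqrt{\tilde v_t}+\tau)&\text{(Adam, RMSProp, Adagrad, with $\tau>0$)}.
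\end{cases}
\]
Operations on vectors are coordinate-wise, and $\tilde m_0=\tilde v_0=0$. Adam uses $\tilde m_t=\beta_1\tilde m_{t-1}+(1-\beta_1)\Delta_t$ and $\tilde v_t=\beta_2\tilde v_{t-1}+(1-\beta_2)\Delta_t^2$, with any $\beta_1,\beta_2\in[0,1)$. For the other optimizers we put $\beta_1=0$. RMSProp keeps the same $\tilde v_t$, and Adagrad uses $\tilde v_t=\tilde v_{t-1}+\Delta_t^2$. The \emph{effective step} is $\gamma=\eta z\eta_\ell$ in the first two cases and $\gamma=\eta z\eta_\ell/\tau$ in the third.

\section{Convergence of Calibrated TailOPT}\label{sec:conv}

The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bound in Appendix~\ref{app:lower}. All are expressed through $\mathcal R=\Psi_1+\Psi_2+\Psi_3$, where
\[
\Psi_1=\frac{L\Lambda}{T},\qquad
\Psi_2=B\sqrt{\frac{L\Lambda}{NzT}},\qquad
\Psi_3=\frac{B^2}{(NzT)^{2(\alpha-1)/\alpha}}.
\]
These are the costs of communication, of optimizing under light-tailed noise, and of estimating one heavy-tailed mean. We also set
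\[
\gamma_*=\min\Big\{\frac1{24L},\ \sqrt{\frac{\Lambda Nz}{LB^2T}}\Big\},\qquad \theta=Lz\eta_\ell .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold. Run Algorithm~\ref{alg} with SGD as the outer optimizer, $\gamma=\gamma_*$ and $\theta\le1/8$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|^2\le C\big(\mathcal R+\theta^2(G^2+B^2)\big).
\]
In particular, the bound is at most $2C\mathcal R$ whenever $\theta^2(G^2+B^2)\le\Psi_1+\Psi_2$.
\end{theorem}

None of these choices involves $\alpha$. Choosing $T$ and then $z$ so that each $\Psi_i$ is a small multiple of $\epsilon^2$ gives the following.

\begin{corollary}\label{cor:complexity}
For $\epsilon^2\le L\Lambda$, Algorithm~\ref{alg} achieves $\E\|\nabla F(\hat x)\|^2\le\epsilon^2$ with $\mathcal O(L\Lambda/\epsilon^2)$ rounds and
\[
\mathcal O\bigg(\frac{L\Lambda}{\epsilon^2}+\frac1N\Big[\frac{L\Lambda B^2}{\epsilon^4}+\Big(\frac B\epsilon\Big)^{\frac{\alpha}{\alpha-1}}\Big]\bigg)
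\]
queries per node.
\end{corollary}

In the bound of \citet{wang}, the place of the bracket is taken by the product $(L\Lambda/\epsilon^2)(B/\epsilon)^{\alpha/(\alpha-1)}$. We turn next to the nonlinear outer optimizers.

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold, and suppose that $\|\nabla F(x_t)\|\le M$ almost surely for all $t$. Put $\Gamma^2=M^2+G^2+B^2$. Run Algorithm~\ref{alg} with Adam, RMSProp, Adagrad or $\Bi$ as the outer optimizer, $\gamma=(1-\beta_1)\gamma_*$ and $\theta\le1/8$. For $\Bi$, let the lower threshold satisfy $\tilde d^{\,2}\le(z\eta_\ell)^2\min\{\Psi_1,\Gamma^2\}/d$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|^2\le C\Big(\frac{\mathcal R}{1-\beta_1}+\theta^2(G^2+B^2)+\frac{z\eta_\ell M\Gamma^2}{\tau'}\Big),
\]
where $\tau'=\tau$ for Adam and RMSProp, $\tau'=\tau/\sqrt T$ for Adagrad, and $\tau'=\tilde u$ for $\Bi$.
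\end{theorem}

The last two terms tend to zero with $\eta_\ell$, so they can always be made smaller than $\Psi_1+\Psi_2$. Keeping only the dependence on $T$, we obtain the statement that corresponds to the main theorems of \citet{lee}.

\begin{corollary}\label{cor:rate}
Fix the problem, $z$, $\tau$, $\tilde u$, $\beta_1$ and $\beta_2$. In the settings of Theorems~\ref{thm:main} and~\ref{thm:adaptive}, take $\eta_\ell=\mathcal O(T^{-1/4})$ for SGD, $\eta_\ell=\mathcal O(T^{-1/2})$ for Adam, RMSProp and $\Bi$, and $\eta_\ell=\mathcal O(T^{-1})$ for Adagrad. Then
\[
\min_{t\in[T]}\E\|\nabla F(x_t)\|^2=
\begin{cases}
\mathcal O(T^{-1/2}),&4/3\le\alpha\le2,\\
\mathcal O(T^{-2(\alpha-1)/\alpha}),&1<\alpha\le4/3.
\end{cases}
\]
Plain averaging is included as the case $\eta_\ell=\gamma_*/z$.
\end{corollary}

For the lower bound, a \emph{$(T,z)$-algorithm} is any randomized procedure of the following form. It runs for $T$ rounds, in each of which every node makes $z$ successive queries to its oracle \eqref{eq:oracle}. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and the node's own earlier answers in the current round. The output $\hat x$ may be any measurable function of the seed and all answers.

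\begin{theorem}\label{thm:lower}
Let $N\ge2$, $T,z\ge1$, $L,\Lambda,B>0$ and $\alpha\in(1,2]$. There is a dimension $d$ in which, for every $(T,z)$-algorithm, some instance satisfying Assumptions~\ref{as:smooth}--\ref{as:het} has
\[
\Prob\Big(\|\nabla F(\hat x)\|^2\ge c\min\{L\Lambda,\mathcal R\}\Big)\ge\frac14 .
\]
The instance can be chosen with $G^2\le L\Lambda/T$ and $\sup_{i,x}\|\nabla F_i(x)\|\le3\sqrt{L\Lambda}$. With $\Psi_2+\Psi_3$ in place of $\mathcal R$, the statement holds for all $N\ge1$ and identical nodes. With $\Psi_2$ in place of $\mathcal R$, the noise can moreover be taken to be $\mathcal N(0,B^2I/d)$.
\end{theorem}

Algorithm~\ref{alg} can be run as a $(4T,3z)$-algorithm, and this change of budget alters $\mathcal R$ by a constant factor. Also, the initial point satisfies $\|\nabla F(x_1)\|^2\le2L\Lambda$. Hence $\min\{L\Lambda,\mathcal R\}$ is the dimension-free minimax rate, up to universal constants, whenever $N\ge2$ and $G^2\ge L\Lambda/T$.

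\paragraph{Discussions.}
The transition at $\alpha=4/3$ has a simple meaning. Below it, finding a stationary point has the same order of cost as estimating the gradient at a single point. Above it, the cost is that of optimizing under Gaussian noise. Theorem~\ref{thm:adaptive} concerns the regime in which pseudogradients are typically small compared with $\tau$ or $\tilde u$, as they are under the schedules of \citet{lee}. It shows that these outer optimizers preserve the optimal rate. By Theorem~\ref{thm:lower}, they cannot improve it in the worst case.

\paragraph{Extension to Iterate-Dependent Noise.}
Suppose that, given the past, the noise of a query at $x$ has a distribution $\mathcal D_{i,x}$ satisfying Assumption~\ref{as:moment}. Let $b_i(x)=\E\,\Med(\xi,\xi',\xi'')$ for three independent samples from $\mathcal D_{i,x}$, and let $\omega=\sup_{i,x}\|b_i(x)-b_i(x_1)\|$.

\begin{proposition}\label{prop:general}
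In this model, Theorems~\ref{thm:main} and~\ref{thm:adaptive} hold with an additional term $C\omega^2$. Moreover, if each stochastic gradient is replaced by an average of $\Theta(\epsilon^{-\alpha/(\alpha-1)})$ of them, then $\mathcal O(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ queries per node suffice for $\E\|\nabla F(\hat x)\|^2\le\epsilon^2$, whatever the value of $\omega$.
\end{proposition}

We have $\omega=0$ under \eqref{eq:oracle}, and also whenever every $\mathcal D_{i,x}$ is symmetric about the origin. The exponent in the second claim is the known optimal one for iterate-dependent noise. We include it to show that the method improves on the rates of \citet{lee} in that wider model as well.

\section{Conclusion}

We have determined the minimax rate of distributed non-convex optimization under additive heavy-tailed noise. It is polynomially faster than the rate for iterate-dependent noise, and it is attained by a version of TailOPT whose inner clipping has no thresholds to tune. Our results are theoretical, and our learning rates depend on the horizon $T$. In neural network training the noise distribution changes along the trajectory, so the correction would presumably need to be refreshed. The optimal rate for slowly varying noise distributions, and the empirical value of calibration, remain open.

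\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

We work in the model of Proposition~\ref{prop:general}, with $b=\frac1N\sum_ib_i(x_1)$. The model \eqref{eq:oracle} is a special case with $\omega=0$. We first analyze $\Med$ and the calibration, then the pseudogradient, and finally the outer optimizers.

\subsection{$\Med$ and Calibration}

\begin{lemma}\label{lem:med}
For all vectors, $\Med(w+X,w+Y,w+Z)=w+\Med(X,Y,Z)$. If $X,Y,Z$ are independent random vectors with expected norms at most $s$, then $\E\|\Med(X,Y,Z)\|^2\le3s^2$.
\end{lemma}
\begin{proof}
The first claim is clear. Among three real numbers, at least two have absolute value no smaller than that of the median. Hence
\[
\Med(X,Y,Z)_j^2\le|X_jY_j|+|Y_jZ_j|+|Z_jX_j|.
\]
Summing over $j$ and applying Cauchy--Schwarz gives $\|\Med(X,Y,Z)\|^2\le\|X\|\|Y\|+\|Y\|\|Z\|+\|Z\|\|X\|$. Now take expectations and use independence.
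\end{proof}

We also need a standard inequality of von Bahr--Esseen type. Let $X_1,\dots,X_m$ be independent and centered, with $\E\|X_j\|^\alpha\le B^\alpha$, and let $\sigma_j$ be independent random signs. Symmetrization, Jensen's inequality over the signs, and subadditivity of $r\mapsto r^{\alpha/2}$ give
\[
\E\Big\|\sum_jX_j\Big\|^\alpha\le2^\alpha\,\E\Big\|\sum_j\sigma_jX_j\Big\|^\alpha\le2^\alpha\,\E\Big(\sum_j\|X_j\|^2\Big)^{\alpha/2}\le2^\alpha mB^\alpha .
\]
That is,
\begin{equation}\label{eq:vbe}
\Big(\E\Big\|\frac1m\sum_jX_j\Big\|^\alpha\Big)^{1/\alpha}\le2Bm^{-q}.
\end{equation}

\begin{lemma}\label{lem:calib}
$\E\|\hat b-b\|^2\le48\Psi_3$.
\end{lemma}
\begin{proof}
By translation equivariance,
\[
R_s-b=\frac1n\sum\big(\Med(\xi,\xi',\xi'')-b_i(x_1)\big)-\frac1n\sum\xi ,
\]
where both sums run over the $n$ independent triples, and $i$ is the node that drew the triple. The terms of the first sum are centered, with second moments at most $3B^2$ by Lemma~\ref{lem:med}. Applying \eqref{eq:vbe} to the second sum and using $q\le1/2$,
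\[
\E\|R_s-b\|\le\sqrt3Bn^{-1/2}+2Bn^{-q}\le4Bn^{-q}.
\]
Finally, $\hat b-b=\Med(R_1-b,R_2-b,R_3-b)$, and the three arguments are independent. Apply Lemma~\ref{lem:med} again.
\end{proof}

The gradients are Lipschitz, and $\hat b$ and the clipped noise vectors are square integrable. By induction, so are all iterates. Hence all expectations below are finite.

\subsection{The Pseudogradient}

Define $D_t=-\Delta_t/(z\eta_\ell)=\frac1{Nz}\sum_{i,k}h^t_{i,k}-\hat b$. The vector $s_t$ in the next lemma is needed only for the lower threshold of $\Bi$.

\begin{lemma}\label{lem:pseudo}
Let $\theta\le1/8$, and let $s_t$ be any random vector with $\|s_t\|\le\bar s$. Then $D_t+s_t=\nabla F(x_t)+w_t+e_t$, where
\begin{equation}\label{eq:decomp}
\E\langle\nabla F(x_t),w_t\rangle=0,\qquad \E\|w_t\|^2\le V,\qquad \E\|e_t\|^2\le\mathcal E+\tfrac16\E\|\nabla F(x_t)\|^2,
\end{equation}
with $V=3B^2/(Nz)$ and $\mathcal E=288\Psi_3+6\theta^2(G^2+3B^2)+6\omega^2+6\bar s^2$.
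\end{lemma}
\begin{proof}
We drop the superscript $t$. Put $\zeta_{i,k}=h_{i,k}-\nabla F_i(x_{i,k})$, and order the local steps of the round lexicographically in $(i,k)$. Condition on the calibration, all earlier rounds and all earlier local steps. Then $\zeta_{i,k}$ has mean $b_i(x_{i,k})$ and, by Lemma~\ref{lem:med}, second moment at most $3B^2$. Therefore
\[
w_t=\frac1{Nz}\sum_{i,k}\big(\zeta_{i,k}-b_i(x_{i,k})\big)
\]
is an average of $Nz$ martingale differences, which gives the first two claims. The remainder is
\[
e_t=a_t+(b-\hat b)+\frac1{Nz}\sum_{i,k}\big(b_i(x_{i,k})-b_i(x_1)\big)+s_t,\qquad
a_t=\frac1{Nz}\sum_{i,k}\big(\nabla F_i(x_{i,k})-\nabla F_i(x_t)\big).
\]
To bound the drift $a_t$, let $r_i=\max_{k\le z}\|x_{i,k}-x_t\|$. Summing the local steps,
\[
r_i\le\eta_\ell\Big(z\|\nabla F_i(x_t)\|+zLr_i+\sum_k\|\zeta_{i,k}\|\Big),
\quad\text{so}\quad
Lr_i\le\frac{\theta}{1-\theta}\Big(\|\nabla F_i(x_t)\|+\frac1z\sum_k\|\zeta_{i,k}\|\Big).
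\]
Assumption~\ref{as:het} gives $\frac1N\sum_i\|\nabla F_i(x_t)\|^2\le\|\nabla F(x_t)\|^2+G^2$. Since $2/(1-\theta)^2\le3$,
\[
\E\|a_t\|^2\le\frac1N\sum_iL^2\,\E r_i^2\le3\theta^2\big(\E\|\nabla F(x_t)\|^2+G^2+3B^2\big).
\]
Now use $\|e_t\|^2\le2\|a_t\|^2+6\|b-\hat b\|^2+6\omega^2+6\bar s^2$, Lemma~\ref{lem:calib}, and $6\theta^2\le1/6$.
\end{proof}

\subsection{A Descent Lemma for the Outer Optimizer}

The proof uses the usual auxiliary sequence for momentum methods \citep[see][]{yll}. It requires no independence between $e_t$ and $x_t$. This matters because the same $\hat b$ is used in every round.

\begin{lemma}\label{lem:descent}
Let $U_t=\nabla F(x_t)+w_t+e_t$ satisfy \eqref{eq:decomp}. Let $\beta\in[0,1)$, $m_0=0$ and $m_t=\beta m_{t-1}+(1-\beta)U_t$. Suppose that $x_{t+1}=x_t-\gamma(m_t+p_t)$, where $\|p_t\|\le\|m_t\|$ and $0<\gamma\le(1-\beta)/(24L)$. Put
\[
A=\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|^2,\qquad P=\frac1T\sum_{t=1}^T\E|\langle\nabla F(x_t),p_t\rangle| .
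\]
Then
\[
A\le\frac{8\Lambda}{\gamma T}+\frac{48L\gamma V}{1-\beta}+6\mathcal E+8P .
\]
\end{lemma}
\begin{proof}
Let $y_t=x_t-\frac{\gamma\beta}{1-\beta}m_{t-1}$. Then $y_1=x_1$ and $y_{t+1}=y_t-\gamma(U_t+p_t)$. By smoothness,
\[
F(y_{t+1})-F(y_t)\le-\gamma\langle\nabla F(x_t),U_t+p_t\rangle+\frac{L\gamma^2\beta}{1-\beta}\|m_{t-1}\|\|U_t+p_t\|+\frac{L\gamma^2}2\|U_t+p_t\|^2 .
\]
Convexity gives $\|m_t\|^2\le\beta\|m_{t-1}\|^2+(1-\beta)\|U_t\|^2$. Hence $\sum_t\|m_t\|^2\le\sum_t\|U_t\|^2$ and $\sum_t\|U_t+p_t\|^2\le4\sum_t\|U_t\|^2$. By Cauchy--Schwarz, the last two terms of the display sum over $t$ to at most $\frac{2L\gamma^2}{1-\beta}\sum_t\|U_t\|^2$.

Write $\bar e=\frac1T\sum_t\E\|e_t\|^2\le\mathcal E+A/6$. Sum over $t$, take expectations and divide by $\gamma T$. Using $|\langle\nabla F(x_t),e_t\rangle|\le\frac12\|\nabla F(x_t)\|^2+\frac12\|e_t\|^2$, we obtain
\[
-\frac{\Lambda}{\gamma T}\le-\frac A2+\frac{\bar e}2+P+\frac{6L\gamma}{1-\beta}(A+V+\bar e).
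\]
Since $6L\gamma/(1-\beta)\le1/4$,
\[
\frac A4\le\frac\Lambda{\gamma T}+\frac{6L\gamma V}{1-\beta}+P+\frac34\mathcal E+\frac A8 .
\]
Rearranging proves the claim.
\end{proof}

The definition of $\gamma_*$ gives $\Lambda/(\gamma_*T)\le24\Psi_1+\Psi_2$ and $L\gamma_*V\le3\Psi_2$. So for $U_t=D_t+s_t$ and $\gamma=(1-\beta)\gamma_*$, Lemmas~\ref{lem:pseudo} and~\ref{lem:descent} yield
\begin{equation}\label{eq:master}
A\le C\Big(\frac{\mathcal R}{1-\beta}+\theta^2(G^2+B^2)+\omega^2+\bar s^2+P\Big).
\end{equation}

\subsection{Convergence for Each Outer Optimizer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The update is $x_{t+1}=x_t-\gamma D_t$. Apply \eqref{eq:master} with $\beta=0$ and $s_t=p_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We have $\Psi_3\le B^2$. Lemma~\ref{lem:med} gives $\|b_i(x)\|^2\le3B^2$, so $\omega^2\le12B^2$. Hence, provided $\bar s\le\Gamma$, Lemma~\ref{lem:pseudo} shows that $\E\|U_t\|^2\le C\Gamma^2$ for all $t$, and then also $\E\|m_t\|^2\le C\Gamma^2$. Since $P\le M\max_t\E\|p_t\|$, it suffices to write each update in the form of Lemma~\ref{lem:descent}, with $\bar s^2\le\min\{\Psi_1,\Gamma^2\}$ and $\E\|p_t\|\le Cz\eta_\ell\Gamma^2/\tau'$.

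\emph{Adam, RMSProp and Adagrad.} Take $s_t=0$ and $\beta=\beta_1$. Then $\tilde m_t=-z\eta_\ell m_t$, and the update has the required form with
\[
p_t=-m_t\frac{\sqrt{\tilde v_t}}{\sqrt{\tilde v_t}+\tau}.
\]
Thus $\|p_t\|\le\|m_t\|$ and $\|p_t\|\le\|m_t\|\,\|\sqrt{\tilde v_t}\|/\tau$. The quantity $\|\sqrt{\tilde v_t}\|^2$ is a weighted sum of $\|\Delta_1\|^2,\dots,\|\Delta_t\|^2$. The total weight is at most $1$ for Adam and RMSProp, and at most $T$ for Adagrad. Since $\E\|\Delta_r\|^2\le C(z\eta_\ell)^2\Gamma^2$ for each $r$, Cauchy--Schwarz gives the bound on $\E\|p_t\|$.

\emph{$\Bi$.} Put $u'=\tilde u/(z\eta_\ell)$ and $d'=\tilde d/(z\eta_\ell)$, so that the update is $x_{t+1}=x_t-\gamma\Bi(u',d',D_t)$. Take $\beta=0$ and $U_t=\Bi(\infty,d',D_t)$. Each coordinate of $s_t=U_t-D_t$ is at most $d'$ in absolute value, so $\|s_t\|^2\le d\,(d')^2\le\min\{\Psi_1,\Gamma^2\}$. The vector $p_t=\Bi(u',d',D_t)-U_t$ satisfies
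\[
|p_{t,j}|=(|U_{t,j}|-u')_+\le\min\{|U_{t,j}|,\ U_{t,j}^2/u'\}.
\]
Hence $\|p_t\|\le\|U_t\|=\|m_t\|$ and $\E\|p_t\|\le\E\|U_t\|^2/u'\le Cz\eta_\ell\Gamma^2/\tilde u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The two proofs above apply \eqref{eq:master} for arbitrary $\omega$, which gives the first claim. By \eqref{eq:vbe}, averaging $m$ gradients produces an oracle that satisfies Assumption~\ref{as:moment} with $B_m=2Bm^{-q}$. For this oracle, $\omega^2\le12B_m^2$ and $\mathcal R\le2(\Psi_1+B_m^2)$. Take $z=1$, $T=\Theta(\epsilon^{-2})$, $m=\Theta(\epsilon^{-1/q})$ and $\eta_\ell$ small enough. Each node makes $12mT$ queries, and $2+1/q=(3\alpha-2)/(\alpha-1)$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We may take $x_1=0$. Since $\mathcal R\le3\max_i\Psi_i$, it suffices to prove Theorem~\ref{thm:lower} with each $\Psi_i$ in turn in place of $\mathcal R$.

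The idea for $\Psi_2$ is as follows. We start from a function whose gradient is small only near the vertices of a hidden cube. A small bump at each vertex then tilts the function toward the next hidden direction. To see this bump, an algorithm must come within a constant Euclidean distance of the vertex. This requires learning the current direction to constant accuracy, which takes $\Omega(d)$ nats of information. A query with noise $\mathcal N(0,s^2I/d)$ supplies only $\mathcal O(d/s^2)$ nats. So each direction costs $\Omega(s^2)$ queries, and the directions must be found one after another.

\subsection{The Hard Function}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. There is a constant $C_0\ge1$ that bounds the gradient norm and the Hessian operator norm of $w\mapsto\chi(\|w\|)\langle u,w\rangle$, for every unit vector $u$ in every dimension. For an integer $J\ge2$, set
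\[
\kappa=\frac1{16C_0},\qquad\delta=\frac{\kappa}{20J},\qquad\rho(x)=\sqrt{1+\|x\|^2},\qquad\psi(y)=\int_0^y\min\{1,2r_+\}\,dr .
\]
The function $\psi$ vanishes on $(-\infty,0]$, and $\psi'$ is $2$-Lipschitz with values in $[0,1]$. Let $Q(x)=\frac12\|x\|^2$ for $\|x\|\le4\sqrt J$, and $Q(x)=4\sqrt J\|x\|-8J$ otherwise. Then $\nabla Q$ is the projection onto the ball of radius $4\sqrt J$.

Let $u_1,\dots,u_J\in\R^d$ be orthonormal. For $S\subseteq[J]$ write $v_S=\sum_{j\in S}u_j$, and put $\max\emptyset=0$. For $j\in[J]$ define
\[
W_j(x)=\psi\big(\langle u_j,x\rangle-\delta\rho(x)\big),\qquad
H_j(x)=\sum_{S:\,\max S=j-1}\chi(\|x-v_S\|)\,\langle u_j,x-v_S\rangle .
\]
For weights $\mu\in[0,3]^J$ and $0\le k\le J$, let
\[
f^\mu_k=Q-\sum_{j\le k}\big(W_j+\kappa\mu_jH_j\big).
\]
We write $f_k$ when all weights equal $1$. Note that $f_k^\mu$ depends only on $u_1,\dots,u_k$. The summands of $H_1,\dots,H_J$ are supported in balls of radius $1/4$ about distinct vertices $v_S$, and these balls are disjoint. Therefore, for any real coefficients $\nu_j$,
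\begin{equation}\label{eq:bump}
\text{the gradient and the Hessian of }\kappa\textstyle\sum_j\nu_jH_j\text{ have norm at most }\max_j|\nu_j|/16 .
\end{equation}

We say that $x$ \emph{misses} $j$ if $\langle u_j,x\rangle\le\delta\|x\|$. We say that $x$ \emph{reaches} $j$ if $\|x-v_S\|\le1/4$ for some $S$ with $\max S=j$. If $\|x-v_S\|\le1/4$ and $j\in S$, then $\langle u_j,x\rangle\ge3/4>\delta(\sqrt J+1)\ge\delta\|x\|$. Consequently,
\begin{equation}\label{eq:far}
\text{if $x$ misses $j$, then $\|x-v_S\|>1/4$ for every $S$ containing $j$.}
\end{equation}

\begin{lemma}\label{lem:hard}
The following hold.
\begin{enumerate}
\item[(a)] $\nabla f_J^\mu$ is $7$-Lipschitz and has norm at most $6\sqrt J$. Also $f_J(0)-\inf f_J\le J$.
\item[(b)] If $x$ misses $J$, then $\|\nabla f_J(x)\|\ge\kappa/2$.
\item[(c)] $\|\nabla f_k(x)-\nabla f_{k-1}(x)\|\le2$ for all $x$ and all $k\in[J]$.
\item[(d)] Let $1\le k<J$, and let $x$ miss every $j>k$. If $x$ does not reach $k$, or if $\mu_{k+1}=0$, then $\nabla f^\mu_J(x)=\nabla f^\mu_k(x)$.
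\end{enumerate}
\end{lemma}
\begin{proof}
Write $y_j=\langle u_j,x\rangle$ and $a_j(x)=\psi'(y_j-\delta\rho(x))\in[0,1]$. Then
\begin{equation}\label{eq:gradW}
\nabla\sum_jW_j=\sum_ja_ju_j-\Big(\delta\sum_ja_j\Big)\nabla\rho .
\end{equation}
The map $\nabla\rho$ is $1$-Lipschitz and has norm at most $1$. In particular, \eqref{eq:gradW} has norm at most $\sqrt J+\delta J$.

(a) The vector $(a_j)_j$ is Lipschitz with constant $2(1+\delta\sqrt J)\le3$. The scalar $\delta\sum_ja_j$ is bounded by $\delta J\le1$ and is Lipschitz with constant $3\delta\sqrt J\le1$. So \eqref{eq:gradW} is $5$-Lipschitz. By \eqref{eq:bump}, $\nabla f_J^\mu$ has Lipschitz constant at most $1+5+3/16\le7$, and norm at most $4\sqrt J+\sqrt J+\delta J+3/16\le6\sqrt J$. Next, $f_J(0)=0$ and $\sum_jW_j(x)\le\sum_j|y_j|\le\sqrt J\|x\|$. Hence
\[
f_J(x)\ge Q(x)-\sqrt J\|x\|-\kappa/4\ge-J/2-\kappa/4\ge-J .
\]

(b) If $\|x\|\ge4\sqrt J$, then $\|\nabla f_J(x)\|\ge3\sqrt J-\delta J-1/16\ge1$. Suppose instead that $\|x\|<4\sqrt J$, so that $\nabla Q(x)=x$. Let $v_S$ be a vertex nearest to $x$, let $r=\|x-v_S\|$, and put
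\[
g=x-\sum_j\psi'(y_j)u_j .
\]
The component of $g$ along $u_j$ is $-|y_j|$ if $y_j\le1/2$, and $y_j-1$ if $y_j\ge1/2$. Its absolute value is thus the distance from $y_j$ to $\{0,1\}$. The vectors $g$ and $x$ have the same component orthogonal to all the $u_j$. Hence $\|g\|=r$. By \eqref{eq:gradW} and $\rho(x)\le1+\sqrt J+r$,
\[
\Big\|\nabla\Big(Q-\sum_jW_j\Big)(x)-g\Big\|\le2\delta\sqrt J\rho(x)+\delta J\le5\delta J(1+r)=\frac\kappa4(1+r).
\]
If $r\ge1/8$, then \eqref{eq:bump} and $\kappa\le1/16$ give
\[
\|\nabla f_J(x)\|\ge r-\frac{1+r}{64}-\frac1{16}\ge\frac{23}{512}\ge\frac\kappa2 .
\]
If $r<1/8$, then $J\notin S$ by \eqref{eq:far}, so $l=\max S+1$ lies in $[J]$. In this case $\nabla\sum_jH_j(x)=u_l$ and $|y_l|<1/8$. Therefore
\[
\langle u_l,\nabla f_J(x)\rangle\le-|y_l|+\frac{9\kappa}{32}-\kappa\le-\frac\kappa2 .
\]

(c) We have $\|\nabla W_k\|+\kappa\|\nabla H_k\|\le1+\delta+1/16\le2$.

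(d) For $j>k$ we have $y_j\le\delta\|x\|<\delta\rho(x)$, so $W_j$ vanishes near $x$. For $j\ge k+2$, every set $S$ in the definition of $H_j$ contains $j-1>k$, so $H_j$ vanishes near $x$ by \eqref{eq:far}. Finally, $\mu_{k+1}H_{k+1}$ vanishes near $x$ under either of the two conditions.
\end{proof}

\paragraph{Random directions.}
From now on $(u_1,\dots,u_J)$ is a uniformly random orthonormal frame, and $d\ge2J$.

\begin{lemma}\label{lem:cap}
Let $x$ be a function of $u_1,\dots,u_{j-1}$ and of randomness independent of the frame. Then
\[
\Prob(x\text{ does not miss }j)\le e^{-d\delta^2/4},\qquad\Prob(x\text{ reaches }j)\le e^{-d/5}.
\]
\end{lemma}
\begin{proof}
If $u$ is uniform on the unit sphere of $\R^{d'}$, $e$ is a unit vector and $0\le a<1$, then $\Prob(\langle u,e\rangle\ge a)\le e^{-d'a^2/2}$ \citep[Lemma~2.2]{ball}. Let $\Pi$ be the projection onto the orthogonal complement of $u_1,\dots,u_{j-1}$. Given $x$ and these vectors, $u_j$ is uniform on the unit sphere of that complement, whose dimension is at least $d/2$. If $\Pi x=0$, neither event occurs. Otherwise let $e=\Pi x/\|\Pi x\|$. The first event implies $\langle u_j,e\rangle\ge\delta$. The second implies $\|\Pi x-u_j\|\le1/4$, and hence $\langle u_j,e\rangle\ge\sqrt{15}/4$. Since $15/64\ge1/5$, both bounds follow.
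\end{proof}

\paragraph{Scaling.}
Put $\lambda=\sqrt{7\Lambda/(LJ)}$ and $\varepsilon=\sqrt{L\Lambda/(7J)}$. Given weight vectors $\mu^{(1)},\dots,\mu^{(N)}$ whose average is the all-ones vector, let
\[
F_i(x)=\frac\Lambda J\,f_J^{\mu^{(i)}}(x/\lambda),\qquad\text{so that}\qquad\nabla F(x)=\varepsilon\nabla f_J(x/\lambda).
\]
By Lemma~\ref{lem:hard}(a), Assumption~\ref{as:smooth} holds and $\|\nabla F_i\|\le6\sqrt J\varepsilon\le3\sqrt{L\Lambda}$. By Lemma~\ref{lem:hard}(b),
\begin{equation}\label{eq:fail}
\text{if $\hat x/\lambda$ misses $J$, then }\ \|\nabla F(\hat x)\|^2\ge\frac{\kappa^2L\Lambda}{28J}.
\end{equation}
In the next two subsections we divide points by $\lambda$ and answers by $\varepsilon$, so that the algorithm interacts directly with the functions $f_J^{\mu^{(i)}}$. We show that its output misses $J$ with probability at least $1/2$ over the frame, the seed and the noise. By averaging, the same then holds for some fixed frame.

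\subsection{The Term $\Psi_2$: Gaussian Noise}

Let all weights equal $1$, so that $G=0$. Let $\mathcal D_i=\mathcal N(0,B^2I/d)$, which satisfies Assumption~\ref{as:moment}. After rescaling, the noise is $\mathcal N(0,s^2I/d)$ with $s=B/\varepsilon$. We list the $n$ queries by round, then by node, then by step. Each query is then a function of the seed and of earlier answers. Choose
\[
J=1+\Big\lceil\frac{\sqrt{6nL\Lambda}}B\Big\rceil,\qquad m=1+\Big\lfloor\frac{s^2}{40}\Big\rfloor .
\]
Then $m(J-1)\ge7J(J-1)B^2/(40L\Lambda)\ge n$. So the queries split into at most $J-1$ consecutive blocks, each of size at most $m$.

Define the \emph{truncated run} by answering every query in block $k$ with $\nabla f_k$ plus noise. It uses the same seed and the same noise vectors as the true run. Let $\mathcal G$ be the event that, in the truncated run,
\begin{enumerate}
\item[(i)] for each $k$, every query in block $k$ misses every $j>k$, and the output misses $J$;
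\item[(ii)] for each $k$, no query in block $k$ reaches $k$.
\end{enumerate}
By Lemma~\ref{lem:hard}(d) and induction over the queries, the two runs coincide on $\mathcal G$. It remains to show that $\Prob(\mathcal G)\ge1/2$.

In the truncated run, the queries in block $k$ depend on the frame only through $u_1,\dots,u_k$. The output depends on it only through $u_1,\dots,u_{J-1}$. By Lemma~\ref{lem:cap}, (i) fails with probability at most $(n+1)Je^{-d\delta^2/4}$.

For (ii), fix $k$, and let $E_k$ be the event that some query in block $k$ reaches $k$. This event is determined by the frame, the seed, and the answers that precede the last query of block $k$. Let $\Prob_1$ be the joint law of these variables in the truncated run. Let $\Prob_0$ be their law when block $k$ is instead answered with $\nabla f_{k-1}$ plus noise, the earlier blocks being unchanged. Under $\Prob_0$, the queries in block $k$ depend on the frame only through $u_1,\dots,u_{k-1}$. Lemma~\ref{lem:cap} therefore gives $\Prob_0(E_k)\le me^{-d/5}$.

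The density $Z=d\Prob_1/d\Prob_0$ is a product of at most $m-1$ factors, one for each answer in block $k$ before its last query. If that answer is $\nabla f_{k-1}(x)+\xi$, and $w=\nabla f_k(x)-\nabla f_{k-1}(x)$, the factor is
\[
\exp\Big(\frac d{s^2}\langle w,\xi\rangle-\frac d{2s^2}\|w\|^2\Big).
\]
Under $\Prob_0$, given the frame, the seed and the earlier answers, $w$ is fixed and $\xi\sim\mathcal N(0,s^2I/d)$. So the conditional second moment of the factor is $\exp(d\|w\|^2/s^2)$, which is at most $\exp(4d/s^2)$ by Lemma~\ref{lem:hard}(c). Iterating, $\E_0Z^2\le\exp(4d(m-1)/s^2)\le e^{d/10}$. By Cauchy--Schwarz,
\[
\Prob_1(E_k)\le\sqrt{\Prob_0(E_k)\,\E_0Z^2}\le\sqrt m\,e^{-d/20}.
\]
Altogether,
\[
1-\Prob(\mathcal G)\le(n+1)Je^{-d\delta^2/4}+J\sqrt m\,e^{-d/20}.
\]
None of $n,J,m,\delta$ depends on $d$, so this is at most $1/2$ for $d$ large. Since $J\le2+\sqrt{6nL\Lambda}/B$, the bound in \eqref{eq:fail} is at least $c\min\{L\Lambda,\Psi_2\}$.

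\subsection{The Term $\Psi_1$: Communication}

Let $N\ge2$ and $J=T+2$, and let the noise be zero. Write $N_i$ for the number of nodes whose index has the same parity as $i$. Set $\mu^{(i)}_j=N/N_i\le3$ if $j\equiv i\pmod 2$, and $\mu_j^{(i)}=0$ otherwise. These vectors average to the all-ones vector. Since $|\mu^{(i)}_j-1|\le2$, \eqref{eq:bump} gives $\|\nabla F_i-\nabla F\|\le\varepsilon/8$. So Assumption~\ref{as:het} holds with $G^2\le L\Lambda/T$.

Let $k(t,i)$ be the element of $\{t,t+1\}$ with the same parity as $i$. In the truncated run, a query of node $i$ in round $t$ is answered with $\nabla f^{\mu^{(i)}}_{k(t,i)}$. All answers before round $t$ depend on the frame only through $u_1,\dots,u_t$. Hence the queries of node $i$ in round $t$ depend on it only through $u_1,\dots,u_{k(t,i)}$, and the output only through $u_1,\dots,u_{T+1}$.

By Lemma~\ref{lem:cap}, with probability at least $1-(n+1)Je^{-d\delta^2/4}$, every such query misses all $j>k(t,i)$ and the output misses $J$. This probability is at least $1/2$ for $d$ large. Since $\mu^{(i)}_{k(t,i)+1}=0$, Lemma~\ref{lem:hard}(d) shows that the true and truncated runs coincide on this event. As $J\le3T$, the bound in \eqref{eq:fail} is at least $c\Psi_1$.

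\subsection{The Term $\Psi_3$: Mean Estimation}

Let $d=1$, $p=1/(2n)$ and $a=\min\{\sqrt{L\Lambda},\,Bp^q/2\}$. Define $\phi$ by $\phi(0)=0$ and by letting $\phi'(x)$ be the projection of $Lx$ onto $[-2a,2a]$. We consider two instances, one for each sign. In each, all nodes have the same objective and noise:
\[
F^\pm(x)=\phi(x)\pm ax,\qquad\xi^\pm=\pm a\,(Y/p-1),\qquad Y\sim\mathrm{Bernoulli}(p).
\]
The derivatives are $L$-Lipschitz and bounded by $3a\le3\sqrt{L\Lambda}$, and $F^\pm(0)-\inf F^\pm=a^2/(2L)\le\Lambda$. The noise is centered and does not depend on $x$. It satisfies
\[
\E|\xi^\pm|^\alpha\le a^\alpha(p^{1-\alpha}+1)\le2a^\alpha p^{1-\alpha}\le B^\alpha .
\]
A query at $x$ returns $\phi'(x)\pm aY/p$. Run the algorithm on both instances with the same seed and the same Bernoulli variables. With probability at least $1-np=1/2$, all these variables vanish, and the two runs have the same output $\hat x$. At least one of $|\phi'(\hat x)+a|$ and $|\phi'(\hat x)-a|$ is no smaller than $a$. So on one of the two instances, with probability at least $1/4$,
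\[
\|\nabla F(\hat x)\|^2\ge a^2\ge\tfrac18\min\{L\Lambda,\Psi_3\}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
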